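# A Global Broadcast Signal Reproduces Backpropagation in Wide, Gaussian-Initialized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rules driven by a global modulatory signal are generally considered far weaker than backpropagation, which delivers a separate error to every neuron. We show that this gap can be closed in wide multilayer perceptrons with i.i.d. Gaussian initial weights. We construct a rule, *imprinting*, that has no feedback weights. Its updates are Hebbian, and its only non-feedforward signals are rounded scalars announced to all neurons. Neurons draw the random part of the gradient from private noise and write that noise into their outgoing synapses.

Let $N$ be the width, $\tau$ a chosen tolerance, and $k\ll N$ the number of patterns a layer can store in each of two lists. For any depth, activation, data and feature learning strength, the rule satisfies with high probability the equations of backpropagation for another, exactly Gaussian, initialization, until its storage is exhausted. The residuals are of order $\tau+\sqrt{k/N}$, and each example costs $O(k)$ broadcasts per layer. For $T$ examples, $k=2T$ always suffices.

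For smooth activations and losses and fixed $T$, the predictions, kernels and single-neuron trajectories match those of backpropagation to any fixed accuracy as $N\to\infty$. The total number of broadcast bits does not depend on $N$. In contrast, following backpropagation from the network's actual initial weights requires $\Omega(N)$ bits.

## 1 Introduction

Backpropagation builds useful hidden representations by telling each neuron how its own activity affects the loss. Neuromodulatory systems in the brain send essentially the same signal to very many neurons. Learning from such signals is known to slow down as the number of neurons grows (Werfel et al., 2005; Ren et al., 2023). This is a main argument that cortex must carry neuron-specific errors along a dedicated feedback pathway (Lillicrap et al., 2020).

Bordelon & Pehlevan (2022) compared learning rules through their dynamical mean field theory (DMFT) at infinite width. For a scalar output, two of their rules need only a global error: direct feedback alignment (DFA) and error-modulated Hebbian learning. Both reduce to training the last layer in the lazy limit, and their kernels evolve differently from those of gradient descent (GD) in the rich regime. Those authors hoped that such differences would help identify the brain's learning rule from its changing representations.

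Their equations also suggest a sharper question. In the DMFT for GD, neurons interact only through population averages, and the number of these averages does not grow with the width. Could a finite network that broadcasts only a few averages learn the same representations as backpropagation?

We show that it can. Our contributions, all for multilayer perceptrons with i.i.d. Gaussian initialization, are as follows.

1. We give a Hebbian rule with no feedback weights that satisfies the backpropagation equations of a virtual Gaussian network up to residuals $O(\tau+\sqrt{k/N})$ (Theorem 1). This holds for every activation, including ReLU, for as long as $k$ stored patterns per list suffice.
2. For smooth activations and losses and a fixed number of steps, the rule reproduces the feature learning of backpropagation to any fixed accuracy with a width-independent number of bits (Theorem 2).
3. Under the same assumptions, predictions and kernels are also reproduced when credit passes between layers through a width-independent number of infinitesimal node perturbations (Theorem 3).
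4. We prove two lower bounds. Tracking the gradient of the *given* initial weights takes $\Omega(N)$ bits (Proposition 4). Relaying a long stream of arbitrary $k$-dimensional errors takes $\Omega(k)$ bits per example (Proposition 5).

### 1.1 Related Works

Node perturbation estimates gradients from a scalar signal (Williams, 1992; Fiete & Seung, 2006). Malladi et al. (2023) obtained dimension-free rates of loss decrease for zeroth-order training under an effective rank assumption, but did not characterize the learned features.

The closest learning rules to ours are those of Singhal et al. (2023) and Kang et al. (2026), who perturb within the span of neural activity. Kang et al. observe that this span contains the gradient up to a component due to the random initial weights. Our probing step follows their idea. At large width, however, the omitted component is of leading order, and at initialization it is essentially the whole gradient. Imprinting supplies this component.

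Other broadcast rules match the sign of the gradient in special architectures (Clark et al., 2021) or pursue a decorrelation objective (Uzun et al., 2026). Methods that learn feedback weights (Akrout et al., 2019; Max et al., 2024) keep a neuron-specific backward pathway. Boopathy & Fiete (2022) proved that simplified rules match backpropagation in the lazy limit, where features do not move. We know of no earlier rule that provably reproduces deep feature learning by backpropagation with width-independent feedback.

Our proof uses Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011). Its closest technical precedent is Lu (2021), who simulates dynamics on a Gaussian matrix by sampling the matrix only along queried directions. We show that such deferred sampling can be carried out by anonymous neurons, at finite precision, on top of physical weights that they cannot erase.

The storage routine is a novelty filter (Kohonen & Oja, 1976) with the classical second orthogonalization pass. Its size is bounded by a standard determinant argument (e.g. Abbasi-Yadkori et al., 2011).

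## 2 Broadcast Learning Rules

We use the network of Bordelon & Pehlevan (2022), with $L$ hidden layers of width $N$:

$$
h^1=\frac{W^0x}{\sqrt D},\qquad h^{\ell+1}=\frac{W^\ell\phi(h^\ell)}{\sqrt N},\qquad f=\frac{w^L\cdot\phi(h^L)}{\gamma_0N}. \tag{1}
$$

All weights start i.i.d. $\mathcal N(0,1)$, and $\gamma_0>0$ sets the strength of feature learning.

Hidden layers carry the inner product $\langle v,v'\rangle=v\cdot v'/N$ and its norm $\|\cdot\|$. The output is layer $L+1$, a single neuron with the ordinary product. We write $v\otimes v'$ for the map $p\mapsto v\langle v',p\rangle$, and $*$ for adjoints.

Put $M^\ell=W^\ell/\sqrt N$ for $1\le\ell<L$ and $M^L=\langle w^L,\cdot\rangle$. In orthonormal bases, each initial operator $M_0^\ell$ has i.i.d. $\mathcal N(0,1/N)$ entries.

A fixed sequence of examples $(x_t,y_t)_{t\le T}$ is presented, with repeats allowed. On each presentation, backpropagation computes

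$$
a^\ell=\phi(h^\ell),\qquad h^{\ell+1}=M^\ell a^\ell,\qquad z^\ell=M^{\ell*}g^{\ell+1},\qquad g^\ell=\dot\phi(h^\ell)\odot z^\ell, \tag{2}
$$

where $f=h^{L+1}/\gamma_0$ and $g^{L+1}=1$. With $\Delta=-\partial_f\mathcal L(f,y)$ and learning rate $\eta$, the updates are

$$
M^\ell\leftarrow M^\ell+\eta\gamma_0\Delta\; g^{\ell+1}\otimes a^\ell,\qquad W^0\leftarrow W^0+\frac{\eta\gamma_0\Delta}{\sqrt D}\,g^1x^\top. \tag{3}
$$

They may be applied at once or at the ends of fixed minibatches.

In a **broadcast rule**, each neuron has private registers and private Gaussian noise, and all neurons of a layer run the same program. They interact in only three ways.

- A layer sends a vector through its forward synapses.
- Synapses receive a Hebbian update $v\otimes v'$, where the postsynaptic layer holds $v$ and the presynaptic layer holds $v'$.
- The average $c$ of a register over one layer is rounded to the nearest multiple $[c]$ of $\delta$ and announced to all neurons.

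The rounding matters, since one exact real number could encode an entire vector. All information reaching a layer from the layers above it is contained in the broadcast bits.

## 3 Backpropagation without a Feedback Pathway

The rule is motivated by the DMFT equation for the backward field under GD, which our proofs do not use:

$$
z^\ell_\mu(t)=r^\ell_\mu(t)+\gamma_0\int_0^t ds\sum_\nu\big[B^\ell_{\mu\nu}(t,s)+G^{\ell+1}_{\mu\nu}(t,s)\Delta_\nu(s)\big]\phi(h^\ell_\nu(s)).
$$

The integral combines a neuron's own past activities with coefficients shared by the whole layer, so those coefficients can be broadcast. The field $r^\ell$ is Gaussian, so a neuron can sample it privately. A private sample is unrelated to the forward weights, however, and following it would not change the output as a gradient step does. We restore that relation by writing the sample into the forward weights.

Each hidden layer keeps an activity list $\mathcal S^\ell$, and layers $2,\dots,L+1$ keep an error list $\mathcal E^\ell$. The lists start empty, and a neuron stores only its own coordinate of each listed vector.

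The routine $\mathrm{Store}(\mathcal D,v)$ of Appendix A maintains a nearly orthonormal list $\mathcal D$. If $v$ is novel at tolerance $\tau$, it appends the normalized novel part and returns $v$. Otherwise it returns a nearby vector in the span of $\mathcal D$. Lists have capacity $k$, and the run halts if one overflows. We set $\delta=\tau^3/(100k^{3/2})$.

**The imprinting rule.** On each presentation:

1. *Forward pass.* Compute $h^1$. For $\ell=1,\dots,L$, set $a^\ell=\mathrm{Store}(\mathcal S^\ell,\phi(h^\ell))$ and $h^{\ell+1}=M^\ell a^\ell$.
2. For $\ell=L,\dots,1$:
   - *Store the error.* If $\ell<L$, set $g^{\ell+1}=\mathrm{Store}(\mathcal E^{\ell+1},\dot\phi(h^{\ell+1})\odot z^{\ell+1})$. If $\ell=L$, set $g^{L+1}=1$, and append $1$ to $\mathcal E^{L+1}$ on the first presentation only.
   - *Imprint.* If a vector $e$ was just appended, layer $\ell$ draws $\xi\sim\mathcal N(0,I_N)$. Update $M^\ell\leftarrow M^\ell+e\otimes\xi$ and call $\mathrm{Store}(\mathcal S^\ell,\xi)$.
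   - *Probe.* Layer $\ell$ sends each $p\in\mathcal S^\ell$ forward, hears $[\langle M^\ell p,g^{\ell+1}\rangle]$, and sets
$$z^\ell=\sum_{p\in\mathcal S^\ell}[\langle M^\ell p,g^{\ell+1}\rangle]\,p.$$
3. *Learn.* Set $g^1=\dot\phi(h^1)\odot z^1$ and apply (3) with $[\Delta]$ in place of $\Delta$.

A presentation costs at most $14Lk$ broadcasts. Each neuron uses $O(k)$ registers and arithmetic operations, in addition to summing its synaptic inputs $O(k)$ times. After training, the weights are used in the ordinary network (1), with no lists or broadcasts.

Let $U_t^\ell$ be the sum of the updates (3) applied to $M^\ell$ before presentation $t$; imprints are not included. Define the two-time kernels $\Phi^\ell_{ts}=\langle a^\ell_t,a^\ell_s\rangle$ and $G^\ell_{ts}=\langle g^\ell_t,g^\ell_s\rangle$.

**Theorem 1.** *Let $\phi$, $\dot\phi$ and $\partial_f\mathcal L$ be arbitrary measurable functions, and fix any data, $L$, $T$, $\eta$ and $\gamma_0$. Let $0<\tau\le 1/10$, $k\ge1$ and $u>0$ satisfy $3\sqrt k+u\le\sqrt N/4$, and put*

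$$\varepsilon=\tau+\frac{3\sqrt k+u}{\sqrt N}.$$

*There are random operators $V^1,\dots,V^L$ such that $(W^0(0),V^1,\dots,V^L)$ has exactly the law of the Gaussian initialization, and the following holds with $V_t^\ell=V^\ell+U_t^\ell$. With probability at least $1-3Le^{-u^2/2}$, every completed presentation $t$ and every $1\le\ell\le L$ satisfy*

$$
\begin{aligned}
\|h_t^{\ell+1}-V_t^\ell a_t^\ell\|&\le\varepsilon\|a^\ell_t\|,\\
\|z_t^\ell-V_t^{\ell*}g_t^{\ell+1}\|&\le2\varepsilon\big(1+\|g_t^{\ell+1}\|+\|V_t^{\ell*}g_t^{\ell+1}\|\big),\\
\|a_t^\ell-\phi(h_t^\ell)\|&\le2\tau\big(1+\|\phi(h_t^\ell)\|\big),\\
\|g_t^\ell-\dot\phi(h_t^\ell)\odot z_t^\ell\|&\le2\tau\big(1+\|\dot\phi(h_t^\ell)\odot z_t^\ell\|\big).
\end{aligned}\tag{4}
$$

*The run never halts if $k\ge2T$. After any completed presentation, the lengths of $\mathcal S^\ell$ and $\mathcal E^{\ell+1}$ are at most*

$$
\log_2\det\!\big(I+4\Phi^\ell/\tau^2\big)+\log_2\det\!\big(I+4G^{\ell+1}/\tau^2\big), \tag{5}
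$$

*where the kernels are those of the run so far.*

The proof is in Appendix B. We note three features of this result.

- The inequalities (4) are the backpropagation equations (2), up to small residuals, for a *virtual* network initialized at $V$. No neuron ever holds or computes $V$.
- The factor $\varepsilon$ and the failure probability do not depend on $T$. By (5), the storage used is governed by the effective dimension of the kernels.
- For $L=1$ there is a single imprint. Each neuron adds $\xi_i$ to its readout weight and then learns as if $\xi_i$ had been that weight's initial value. The original readout stays in the network but remains nearly orthogonal to the activity. A deep network needs one imprint for each new error direction.

### 3.1 Feature Learning with a Width-Independent Number of Bits

For smooth activations, small residuals give close trajectories. A superscript $\star$ denotes *exact* backpropagation started from $(W^0(0),V^1,\dots,V^L)$.

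**Theorem 2.** *In Theorem 1, suppose that $\dot\phi=\phi'$ is bounded and Lipschitz and that $\partial_f\mathcal L$ is Lipschitz in $f$. Fix the data, $L$, $T$, $\eta$, $\gamma_0$, a test input and $\alpha\in(0,1)$, and take $k=2T$. There are a constant $C$, independent of $N,\tau,u$, and a sequence $\pi_N\to0$, independent of $\tau,u$, such that with probability at least $1-3Le^{-u^2/2}-\pi_N$,*

$$
\max_{t,\ell}\Big(\|h_t^\ell-h_t^{\ell\star}\|+\|z_t^\ell-z_t^{\ell\star}\|+|f_t-f_t^\star|\Big)\le C\varepsilon^\alpha .
$$

*On this event the same bound holds for every entry of $\Phi^\ell$ and $G^\ell$ and for the trained network's test prediction, and every broadcast has magnitude at most $C$.*

The proof is in Appendix C. Two choices of parameters are of particular interest.

- **Fixed accuracy $\epsilon_0\in(0,1)$.** Take $\alpha=1/2$, $\tau=\min\{1/10,\epsilon_0^2/(2C^2)\}$ and $u=N^{1/4}$. With probability tending to one, the error is at most $\epsilon_0$ and the entire run broadcasts $O(LT^2\log(CT/\epsilon_0))$ bits. This count does not depend on $N$.
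- **Vanishing error.** Take $\tau=N^{-1/2}$ and $u=\sqrt{\log N}$. The error is $N^{-1/2+o(1)}$ in probability, and the run broadcasts $O(\log N)$ bits. Predictions, kernels and single-neuron distributions then have the same infinite-width limit as under backpropagation, at every $\gamma_0>0$.

### 3.2 Node Perturbation Suffices Between Layers

The probe asks layer $\ell+1$ for an average. It can be replaced by a measurement of the network's output. Run the ordinary network (1) on $x_t$ with the current weights, add $\lambda p$ to the activity of layer $\ell$, and use

$$\big[\gamma_0\,\partial_\lambda f|_{\lambda=0}\big] \tag{6}$$

as the result of the probe. The averages inside Store are still needed, but they stay within a layer. A layer then learns about the layers above it only through $[\Delta]$, the responses (6), and one bit announcing whether to imprint.

**Theorem 3.** *Under the assumptions of Theorem 2, let the rule use the probes (6). There is a constant $C$ such that, for every fixed $0<\tau\le1/10$, the following holds with probability tending to one as $N\to\infty$. All training predictions, the test prediction, and all entries of $\Phi^\ell$ and $G^\ell$ are within $C\tau^\alpha$ of their infinite-width limits under backpropagation. The run uses at most $2LT^2$ perturbations.*

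The proof is in Appendix D.

### 3.3 Limits of Broadcast Learning

The passage to a virtual initialization is unavoidable. Backpropagation from the actual weights begins with $z_1^L=w^L(0)$, and a few bits cannot convey this vector.

**Proposition 4.** *Consider any broadcast rule whose transcript takes at most $2^m$ values. Any nonzero vector $\hat z$ that it computes in layer $L$ satisfies, for $v>0$ and with probability at least $1-e^{-v}$,*

$$|\cos(\hat z,w^L(0))|\le\sqrt{2(m+1+v)/N}.$$

Our proof of (4) never uses how the errors $g_t^{\ell+1}$ were generated. For bounded fields and fixed $\tau$, the rule spends $O(k\log k)$ bits per layer and example. Among rules that handle arbitrary errors, this is optimal up to the logarithm.

**Proposition 5.** *Let $T\ge2k$, and let $g_1,\dots,g_T$ be independent isotropic Gaussian vectors in a fixed $k$-dimensional subspace $E$. Suppose that $z_1,\dots,z_T$ are computed from a transcript taking at most $2^m$ values and from randomness independent of the $g_t$. Suppose also that, with probability at least $1/2$, some operator $V^*$ with condition number at most $2$ on $E$ satisfies*

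$$\sum_t\|z_t-V^*g_t\|^2\le\tfrac1{64}\sum_t\|V^*g_t\|^2 .$$

*Then $m\ge k(T-2k)/2-1$.*

A Gaussian $V$ meets the condition number requirement with high probability when $k\le N/16$. Both propositions are proved in Appendix E.

## 4 Discussion

Measuring the gradient of a given wide network takes a number of bits proportional to its width. For Gaussian initialization, smooth activations and losses, and a fixed number of steps, learning as backpropagation does takes a number of bits independent of the width. The expensive part of the gradient is random, and any fresh sample of it serves equally well once it has been written into the forward weights.

This limits what representations can reveal about learning rules. In the setting of Theorem 2, the limiting learning curves, kernels and distributions of stimulus-evoked responses do not determine whether a neuron-specific feedback pathway exists. The two mechanisms do differ between stimuli, when imprinting replays stored patterns and consolidates spontaneous activity.

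The result establishes what is possible, and we do not claim that cortex follows this schedule. The rule needs $O(k)$ traces per neuron, and the guarantee is lost when $k$ is comparable to $N$. The proof relies on Gaussian initialization and does not cover arbitrary pretrained weights. The constants in Theorems 2 and 3 may grow quickly with $T$, and for ReLU we have proved only the residual bounds of Theorem 1. Whether a bounded number of traces per neuron can suffice remains open.

## Appendix

## A The Storage Routine

For a list $\mathcal D$, let $Q(r)=\sum_{d\in\mathcal D}[\langle d,r\rangle]\,d$. The call $\mathrm{Store}(\mathcal D,v)$ computes

$$
\nu=\sqrt{1+[\langle v,v\rangle]},\quad r_0=v/\nu,\quad r_1=r_0-Q(r_0),\quad r_2=r_1-Q(r_1),\quad s=[\langle r_2,r_2\rangle].
$$

If $s\ge\tau^2$, it appends $r_2/\sqrt s$ and returns $v$. Otherwise it returns $v-\nu r_2$. A call uses at most $2k+2$ broadcasts.

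Put $\theta=\tau/(8\sqrt k)$, and write $|\cdot|$ for the Euclidean norm of a coefficient vector.

**Lemma 6.** *For any sequence of calls, the following hold.*

*(a) The Gram matrix $\Gamma$ of the list satisfies $\|\Gamma-I\|\le\theta$.*

*(b) Each listed vector is within $5\theta$ of the corresponding exact Gram–Schmidt unit vector.*

*(c) The returned vector lies in the span of the updated list and is within $2\tau(1+\|v\|)$ of $v$.*

*(d) If the call appends a vector, then $v$ is at distance at least $\tau/2$ from the previous span.*

*Proof.* We prove (a) by induction. Let $J$ map coefficient vectors to the corresponding linear combinations of the list, so that $\Gamma=J^*J$. Then $Q(r)=J(J^*r+\sigma)$, with a rounding error $|\sigma|\le\sqrt k\,\delta$. Hence

$$J^*r_{i+1}=(I-\Gamma)J^*r_i-\Gamma\sigma_i .$$

Since $\nu\ge\max(1,\|v\|)$, we have $|J^*r_0|\le2$. Two steps give $|J^*r_2|\le2\theta^2+4\sqrt k\delta$. A vector $d$ therefore satisfies, when it is appended,

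$$|J^*d|\le\frac{2\theta^2+4\sqrt k\delta}{\tau},\qquad \big|\|d\|^2-1\big|\le\frac{\delta}{\tau^2}.$$

All earlier vectors satisfied the same bounds when they were appended. Bounding the off-diagonal part of the new Gram matrix by its Frobenius norm gives

$$\|\Gamma_{\rm new}-I\|\le\sqrt{2k}\,\frac{2\theta^2+4\sqrt k\delta}{\tau}+\frac\delta{\tau^2}\le0.36\,\theta+\frac{2k\delta}{\tau^2}=0.52\,\theta .$$

For (b), write $d=d_\parallel+c\bar d$, where $d_\parallel$ lies in the previous span, $\bar d$ is the Gram–Schmidt vector, and $c\ge0$. By (a), $\|d_\parallel\|\le\theta/\sqrt{1-\theta}\le2\theta$ and $|\|d\|-1|\le\theta$. Thus $|c-1|\le3\theta$ and $\|d-\bar d\|\le5\theta$.

The distance in (d) equals $\nu\sqrt s\,c$, which is at least $\tau/2$.

For (c), membership in the span follows from $v=\nu(r_2+Q(r_0)+Q(r_1))$. If nothing is appended, the error is $\nu\|r_2\|\le\nu\sqrt{\tau^2+\delta}\le2\tau(1+\|v\|)$. ∎

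Since $\|I-JJ^*\|\le1$, we also have $\|r_i\|\le2$. Every broadcast in a call, other than $[\langle v,v\rangle]$, is therefore bounded by an absolute constant.

## B Construction of the Virtual Network

For use in Appendices C and D, we prove Lemmas 7 and 8 for slightly more general runs.

- Probe results may be replaced by numbers fixed in advance.
- The run may be stopped just before a fixed probe.
- After the run ends or is stopped, up to two *extra vectors* may be sent through each $M^\ell$. Each must be a function of the state of the run and of the responses to earlier extra vectors.

We pad with idle instructions so that the schedule is deterministic.

### B.1 What the Run Reveals

Condition on $W^0(0)$. Let $\Omega$ collect the operators $M_0^\ell$ and $k$ noise vectors for each layer. In orthonormal coordinates, $\Omega$ has i.i.d. $\mathcal N(0,1/N)$ entries.

Fix a layer and drop its index. Let $b_1,b_2,\dots$ be the exact Gram–Schmidt basis of $\mathcal S$, continued by the extra vectors. Regard $M_0b_i$ as revealed when $b_i$ is created, and a noise vector as revealed when it is drawn. By Lemma 6(c), every vector sent through $M$ lies in the span of the existing $b_i$. The run is therefore a function of the revealed quantities.

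Let $\Pi$ project onto that span. At every instruction the following holds.

**(P)** Given the past, the operators $M_0\Pi^\perp$ of all layers and the undrawn noise vectors are independent, and their coordinates on the unrevealed subspaces are i.i.d. $\mathcal N(0,1/N)$.

Indeed, each revelation splits an isotropic Gaussian along a subspace determined by the past. The two parts are independent and isotropic, so (P) follows by induction.

### B.2 Exchanging Weights and Noise

Let the $j$-th imprint of the layer use $e_j$ and $\xi_j$. Let $\bar e_j$ be the Gram–Schmidt version of $e_j$, and let $\Pi_j$ project onto the span of $\mathcal S$ just before $\xi_j$ is drawn. Put $\omega_j=M_0^*\bar e_j$ and define

$$
V=M_0+\sum_j\bar e_j\otimes\Pi_j^\perp(\xi_j-\omega_j), \tag{7}
$$

where the sum is over all imprints of the run in this layer.

**Lemma 7.** *Given $W^0(0)$, the tuple $(V^1,\dots,V^L)$ has the law of $(M_0^1,\dots,M_0^L)$.*

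*Proof.* Number the imprint instructions of all layers chronologically. If instruction $n$ performs imprint $j$ of some layer, let $R_n$ be the orthogonal map on the space of $\Omega$ that exchanges $\Pi_j^\perp M_0^*\bar e_j$ with $\Pi_j^\perp\xi_j$ and fixes all other coordinates. If the instruction is idle, let $R_n=I$.

The maps $R_1,\dots,R_n$ are determined by the past of instruction $n$, and $R_n$ acts only on unrevealed coordinates. By (P), $R_n\Omega$ and $\Omega$ have the same law given that past. Hence

$$R_1\cdots R_n\Omega\overset{d}{=}R_1\cdots R_{n-1}\Omega .$$

By induction, the full product applied to $\Omega$ has the law of $\Omega$.

Different exchanges act on orthogonal subspaces, because the $\bar e_j$ of a layer are orthonormal and the noise vectors are distinct. The operator components of the product are therefore exactly (7). ∎

### B.3 The Physical and Virtual Weights Agree Where They Are Used

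**Lemma 8.** *With probability at least $1-3Le^{-u^2/2}$, the following hold in every layer, up to any halt.*

*(a) At every moment, $\|(M-V-U)p\|\le\varepsilon\|p\|$ for all $p$ in the current span of $\mathcal S$. Here $M$ is the current physical operator and $U$ is the current sum of updates (3). The same bound holds for the extra vectors.*

*(b) Every call $\mathrm{Store}(\mathcal S,\xi_j)$ appends a vector.*

*Proof.* Suppose that $n$ imprints have occurred. The terms $j>n$ of (7) vanish on the current span, since $\Pi_j^\perp p=0$. For extra vectors there are no such terms. With $\xi_j'=\Pi_j\xi_j+\Pi_j^\perp\omega_j$, we obtain

$$
(M-V-U)p=\sum_{j\le n}(e_j-\bar e_j)\langle\xi_j,p\rangle+\sum_{j\le n}\bar e_j\langle\xi_j',p\rangle. \tag{8}
$$

Consider the $k\times(k+2)$ array $\Xi_{ji}=\langle\xi'_j,b_i\rangle$. Its cells are filled in two ways.

- If $b_i$ precedes imprint $j$, the entry is $\langle\xi_j,b_i\rangle$. It is filled when $\xi_j$ is drawn.
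- Otherwise the entry is $\langle\bar e_j,M_0b_i\rangle$. It is filled when $M_0b_i$ is revealed.

At each step, the set of cells being filled is determined by the past. By (P), their values are conditionally i.i.d. $\mathcal N(0,1/N)$. At the end, fill the unused cells with independent variables of the same law.

For fixed numbers $\lambda_{ji}$, the product of $\exp(\lambda_{ji}\Xi_{ji}-\lambda_{ji}^2/2N)$ over the filled cells is a martingale with finitely many steps. Its final expectation is $1$, so the completed array has i.i.d. $\mathcal N(0,1/N)$ entries.

We use the following bound (Davidson & Szarek, 2001). For a standard Gaussian matrix of dimensions $n_1\ge n_2$, each of the events

$$s_{\max}>\sqrt{n_1}+\sqrt{n_2}+u,\qquad s_{\min}<\sqrt{n_1}-\sqrt{n_2}-u$$

has probability at most $e^{-u^2/2}$.

Put $\kappa=(3\sqrt k+u)/\sqrt N\le1/4$. Outside an event of probability $3e^{-u^2/2}$ per layer, $\|\Xi\|\le\kappa$ and the singular values of $c\mapsto\sum_{j\le k}c_j\xi_j$ lie in $[1-\kappa,1+\kappa]$.

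The second sum in (8) then has norm at most $\kappa\|p\|$. By Lemma 6(b), the first has norm at most $5\theta\sqrt k(1+\kappa)\|p\|\le\tau\|p\|$. This proves (a).

For (b), the coordinates of $\Pi_j\xi_j$ form part of a row of $\Xi$. Hence $\|\Pi_j^\perp\xi_j\|\ge1-2\kappa\ge1/2$. In this call $\nu\le2$, so $\|r_2\|\ge1/4$ and $s\ge1/16-\delta\ge\tau^2$. ∎

### B.4 Proof of Theorem 1

Lemma 7 gives the law of $V$. Work on the event of Lemma 8. The first inequality of (4) is Lemma 8(a), and the last two follow from Lemma 6(c).

For the second inequality, write $g=g_t^{\ell+1}$, and let $\Pi$ project onto the span of $\mathcal S^\ell$ at the time of probing. We first show that *the virtual gradient $V_t^*g$ lies in this span*.

By Lemma 6(c), $g$ is a combination of the $\bar e_j$ already imprinted. For each of them, (7) gives

$$V^*\bar e_j=\Pi_j\omega_j+\Pi_j^\perp\xi_j,$$

which lies in the span by Lemma 8(b). Also, $U_t^*g$ is a combination of earlier activities $a_s^\ell$, which lie in the span.

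Put $y=\Pi M^*g$. Then $y-V_t^*g=\Pi(M-V_t)^*g$, so Lemma 8(a) gives

$$\|y-V_t^*g\|\le\varepsilon\|g\|.$$

With $J$ as in Appendix A, the probes produce $z=JJ^*y+J\sigma$, where $|\sigma|\le\sqrt k\delta$. By Lemma 6(a), $\|z-y\|\le\theta\|y\|+2\sqrt k\delta$. Therefore

$$
\|z-V_t^*g\|\le(1+\theta)\varepsilon\|g\|+\theta\|V_t^*g\|+2\sqrt k\delta, \tag{9}
$$

which implies the second inequality of (4). If each probe result has an additional error of at most $\zeta$, the right side of (9) increases by at most $2\sqrt k\zeta$.

It remains to bound the list lengths. A presentation adds at most one vector to $\mathcal E^{\ell+1}$ and two to $\mathcal S^\ell$, so $k=2T$ suffices.

For (5), let $\iota_t$ be the standard basis of $\mathbb R^T$. The matrix $I+4\Phi^\ell/\tau^2$ is the Gram matrix of the vectors $(\iota_t,2a_t^\ell/\tau)$. Its determinant is the product of their successive squared distances from the preceding span. The $t$-th factor is at least

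$$1+\frac4{\tau^2}\,\mathrm{dist}\big(a_t^\ell,\mathrm{span}\{a^\ell_s:s<t\}\big)^2 .$$

By Lemma 6(c,d), this is at least $2$ whenever storing the activity appends a vector. The first term of (5) thus bounds the number of such events. In the same way, the second term bounds the length of $\mathcal E^{\ell+1}$, which is the number of imprints. ∎

## C From Residuals to Trajectories

We use the Master Theorem of Yang & Hu (2021, Theorem 7.4 of the arXiv version). It concerns a fixed finite program that starts from vectors whose coordinates are i.i.d. copies of a Gaussian tuple. The program may use three operations:

- multiplication by independent $N\times N$ matrices with i.i.d. $\mathcal N(0,1/N)$ entries, or by their transposes;
- coordinatewise pseudo-Lipschitz functions of earlier vectors and scalars;
- coordinate averages of such functions, which produce scalars.

Here *pseudo-Lipschitz* means locally Lipschitz with a polynomially growing constant. The theorem states that the coordinate average of any pseudo-Lipschitz function of the program's vectors converges almost surely to a finite deterministic limit.

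**Proof of Theorem 2.** After expanding the updates (3), exact backpropagation is such a program. Its initial vectors are the initial readout and the vectors $W^0(0)x/\sqrt D$, for the training and test inputs $x$.

Choose $q>2$ so that $\beta=1-2/q$ satisfies $\beta^{LT}\ge\alpha$, and write $\|v\|_q=(N^{-1}\sum_i|v_i|^q)^{1/q}$. By Lemma 7, the singular value bound and the Master Theorem, there is a constant $C_0$ such that the event

$$
\|V^\ell\|\le3\ \text{ for all }\ell,\qquad \|v\|_q\le C_0\ \text{ for all starred vectors }v,\qquad |f^\star|\le C_0\ \text{ for all starred outputs} \tag{10}
$$

has probability $1-\pi_N\to1$. This probability depends only on the law of the initialization, and hence not on $\tau$ or $u$. Work on (10) and on the event of Lemma 8.

We proceed through the quantities in the order in which they are computed. We claim that each is within $C\varepsilon^{\beta^n}$ of its starred version, where $n$ counts the products $\dot\phi(h)\odot z$ formed so far. The constant $C$ may increase at each of the finitely many steps. Since $\varepsilon<1$, the claim also bounds all earlier quantities by a constant.

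The operator $U_t^\ell$ and the learned part of $h_t^1$ are finite sums of products of earlier quantities. Moreover, $|[\Delta]-\Delta|\le\varepsilon$. The claimed bound therefore holds for $\|V_t^\ell-V_t^{\ell\star}\|$ and for $h^1_t$. By (4) and the Lipschitz continuity of $\phi$ and $\partial_f\mathcal L$, it passes to each new $a$, $h$, $f$, $\Delta$ and $z$.

For the products, Hölder's inequality and the assumptions on $\dot\phi$ give

$$
\begin{aligned}
\|\dot\phi(h)\odot z-\dot\phi(h^\star)\odot z^\star\|
&\le C\|z-z^\star\|+\|\dot\phi(h)-\dot\phi(h^\star)\|_{2/\beta}\,\|z^\star\|_q\\
&\le C\|z-z^\star\|+C\|h-h^\star\|^\beta .
\end{aligned}\tag{11}
$$

Together with the last line of (4), this proves the claim for $g$. There are $LT$ products, so all errors are at most $C\varepsilon^\alpha$.

The kernel bounds follow by Cauchy–Schwarz. The test pass sends one extra vector through each layer, so Lemma 8(a) extends the induction to it.

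Finally, the broadcasts in Store are bounded by the remark after Lemma 6, and $\Delta$ is bounded. The probe results are the coefficients of $z$ in a nearly orthonormal list, so they have magnitude at most $2\|z\|$. ∎

## D Node Perturbation

The probes (6) depend on unrevealed weights, so (P) does not apply directly. We use the fact that they have only a bounded number of possible outcomes.

**Proof of Theorem 3.** Fix $\tau$ and take $u=N^{1/4}$, so that $\varepsilon\le2\tau$ for large $N$. There are at most $LTk=2LT^2$ probes.

A *script* assigns to every probe a value in $\delta\mathbb Z\cap[-K,K]$, for a constant $K$ chosen below. For each script, consider the run that reads its probe results from the script. Consider also each truncation of that run just before a probe, followed by the ordinary forward pass and the tangent pass that define (6). These passes send at most two extra vectors through each layer.

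Lemmas 7 and 8 apply to each of these runs, and each has its own $V$ and its own starred run. Their number does not depend on $N$. With probability tending to one, the following therefore hold for all of them at once:

- the conclusions of Lemma 8;
- the event (10);
- the starred predictions and kernels are within $\tau$ of their deterministic limits.

On this event, we show by induction that each actual probe result differs from $\langle M^\ell p,g^{\ell+1}\rangle$ by at most $C\varepsilon^{\beta^n}$. Here $n$ is bounded in terms of $L$ and $T$. We write $\approx$ for an error of this form.

Suppose that the claim holds for all earlier probes, and that their results lie in $[-K,K]$. The actual run up to the present probe then coincides with a truncated scripted run. By the remark after (9), the inequalities (4) hold so far up to errors of the stated form. The induction of Appendix C shows that all fields computed so far, and the operators $V_t^j$, are $\approx$ their starred versions.

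By Lemma 8(a), the preactivations $\hat h^j$ of the ordinary forward pass also satisfy $\hat h^j\approx h_t^{j\star}$. The tangent pass is

$$v^\ell=p,\qquad v^{j+1}=\dot\phi(\hat h^{j+1})\odot M^jv^j,$$

and the unrounded response is $M^Lv^L$. All $v^j$ have bounded norm. Using (11) and Lemma 8(a),

$$
\langle v^{j+1},z^{j+1\,\star}\rangle
=\langle M^jv^j,\dot\phi(\hat h^{j+1})\odot z^{j+1\,\star}\rangle
\approx\langle V_t^{j\star}v^j,g^{j+1\,\star}\rangle
=\langle v^j,z^{j\star}\rangle .
$$

Consequently,

$$M^Lv^L\approx\langle v^L,z^{L\star}\rangle\approx\langle p,z^{\ell\star}\rangle\approx\langle M^\ell p,g^{\ell+1}\rangle .$$

This proves the claim for the present probe. It also bounds the result by a constant that depends on neither $K$ nor $\tau$. Choosing $K$ larger than these finitely many constants closes the induction.

The whole run thus coincides with a scripted run whose probes are accurate. One more application of Appendix C compares it with its starred run. The exponent has been multiplied by $\beta$ a number of times that depends only on $L$ and $T$. Choosing $q$ large enough at the outset makes the final exponent at least $\alpha$. ∎

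## E Lower Bounds

**Proof of Proposition 4.** Condition on the data, the initial weights below the readout, and the private noise of the hidden layers. The vector $\hat z$ is then a function of the transcript, so it is one of at most $2^m$ fixed vectors.

The direction of $w^L(0)$ is still uniform on the sphere. Its cosine with a fixed vector exceeds $s$ in absolute value with probability at most $2e^{-Ns^2/2}$. A union bound with $s^2=2(m+1+v)/N$ completes the proof. ∎

**Proof of Proposition 5.** Let $\Lambda$ be the $k\times T$ matrix of coordinates of the $g_t$ in $E$, scaled to have standard Gaussian entries. Let $Z$ and $Z^\star$ have columns $z_t$ and $V^*g_t$. Let $P$ project $\mathbb R^T$ onto the span of the top $k$ right singular vectors of $Z$.

Since $Z^\star$ has rank at most $k$, the Eckart–Young theorem gives $\|ZP^\perp\|_F\le\|Z-Z^\star\|_F$. On the event in the statement,

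$$\|Z^\star P^\perp\|_F\le2\|Z-Z^\star\|_F\le\tfrac14\|Z^\star\|_F .$$

The condition number bound then gives $\|\Lambda P^\perp\|_F\le\frac12\|\Lambda\|_F$. Equivalently, $3Y\le X$, where $X=\|\Lambda P\|_F^2$ and $Y=\|\Lambda P^\perp\|_F^2$.

For a fixed $P$, the variables $X$ and $Y$ are independent and chi-squared, with $k^2$ and $k(T-k)$ degrees of freedom. Thus

$$
\Pr(3Y\le X)\le\mathbb E\,e^{(X-3Y)/4}=2^{k^2/2}(5/2)^{-k(T-k)/2}\le2^{-k(T-2k)/2}.
$$

Given the independent randomness, $P$ takes at most $2^m$ values. Hence $\tfrac12\le2^{\,m-k(T-2k)/2}$, which is the claim. ∎
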